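\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Imag}{\mathrm{Im}\,}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\Large{\textbf{The Zero-Delay Limit of Lossless Quantum Feedback Loops:\\ A Correction to the Feedback Reduction Rule}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian interactions between quantum systems can be engineered with closed optical loops. Such designs rest on the Gough--James feedback reduction rule, which is meant to describe networks with vanishing delays. We compute this limit for every well-posed network with bounded system operators, a scalar unitary scattering matrix and initially empty lines, when the delays shrink in arbitrary fixed proportions. The limit always exists, but its Hamiltonian has an extra term that couples the system to the modes trapped in the network. The rule is correct if and only if the coupling operators of any two trapped modes with opposite frequencies commute. For operator-valued scattering and equal delays, we give a two-photon condition that is sufficient, and is also necessary in the absence of a three-photon resonance. It can fail even if a lone photon is scattered out of the loop within two round trips. As an application, we determine which lossless passive rings with bounded couplings implement a Hamiltonian interaction.
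\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Open quantum systems with inputs and outputs are commonly described by the quantum stochastic differential equations (QSDEs) of Hudson and Parthasarathy \cite{hudpar84,par92,mey95}, with a scattering matrix $S$, a coupling vector $L$ and a Hamiltonian $H$. When some outputs are returned to the inputs, the feedback reduction rule of Gough and James \cite{goujam09} produces the triple $(S,L,H)$ of the closed loop. The rule requires only that $I-S_{\ii\ii}$ be invertible, where $S_{\ii\ii}$ is the internal block of $S$. It is understood to describe the limit of short propagation delays, and it underlies much of coherent feedback control and network synthesis \cite{comkersar17}.

Grivopoulos and Petersen \cite{gripet16} observed that a lossless loop with no external input, running through two linear quantum stochastic systems, produces an arbitrary bilinear Hamiltonian interaction between them. Gough, Grivopoulos and Petersen \cite{gougripet17} applied the reduction rule to such isolated loops with non-linear components. These models have a striking feature: the quantum noise of the loop disappears from the equations. An actual loop has a length, and it stores a field whose fluctuations act on the systems again on every round trip. Whether this field can be forgotten as the loop becomes short is a question that the algebraic rule cannot answer.

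Several works address the role of delays. In \cite{goujam09}, a Hamiltonian is proposed for a delayed network, its self-adjointness is left open, and the internal lines are shortened one at a time. Delays in an isolated loop are examined in \cite{gougripet17} for passive linear systems. Cook et al.\ \cite{cooschcle18} give a physical derivation of the rule for scalar scattering and rapidly decaying loop fields, which excludes isolated loops. Bouten and Gough \cite{bougou26} define delayed networks rigorously, and Bouten \cite{bou26} proves strong convergence to the series product for a cascade. The recent preprint \cite{conv26} is devoted to a convergence theorem for feedback networks. Its full text was not available to us, so we claim no priority for sufficient conditions under which the limit is the reduced model. Our main concern is what happens when it is not.

In this paper, all delays tend to zero together, in fixed proportions. Except in Proposition \ref{prop:linear}, the system operators are bounded. We prove the following.
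\begin{enumerate}
\item For scalar $S$ and arbitrary proportions, we find the limit of every well-posed network (Theorem \ref{thm:limit}). It is the reduced model with an additional, explicit Hamiltonian, which can create pairs of trapped photons at a rate that does not vanish with the delay.
\item In the same setting, the reduction rule is correct if and only if certain commutators vanish. When they do not, it already gives the wrong density matrix for the system (Theorem \ref{thm:iff}). In one example, the rule predicts that a qubit does not evolve, whereas its coherence decays as $1/\cosh(2\gamma t)$.
\item For operator-valued $S$ and equal delays, we give a two-photon condition that is sufficient, and is necessary if there is no three-photon resonance (Theorem \ref{thm:general}). The rule can fail even when $S_{\ii\ii}^2=0$.
\item We determine which lossless passive rings implement a Hamiltonian. A suitable ring with $\lceil R/2\rceil$ channels implements any interaction that is a sum of $R$ products of bounded observables (Theorem \ref{thm:ring}).
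\end{enumerate}
The failure requires at least two internal lines and a two-photon resonance. It therefore does not contradict the elimination of a single line in \cite{goujam09}. A fixed loss in every line also removes it. In \cite{gougripet17}, the isolated loop is recovered by removing the delay first and the loss afterwards, and the extra term does not appear in that order.

Our proofs combine the semigroup approach to limits of QSDEs in \cite{bouvansil08} with the approximation theory of \cite{ethkur86} and the mean ergodic theorem. Commutator terms are familiar from formal second-order averaging \cite{jamjer07} and from highly oscillatory control \cite{susliu91}. To our knowledge, it has not been shown before that they survive in the zero-delay limit of a feedback network and decide the validity of the reduction rule.

Section \ref{sec:Background} defines the delayed network and its reduced model. Section \ref{sec:Limit} contains the limit theorems, Section \ref{sec:Ring} applies them to Hamiltonian interactions, and Section \ref{sec:Examples} works out two examples.

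\section{Background Material}
\label{sec:Background}

\subsection{Notation and terminology}
\label{subsec:Notation}

\begin{enumerate}
\item The system space $\h$ is a separable Hilbert space. $X^\dag$ is the adjoint of an operator or of an array of operators, and $\Imag X=(X-X^\dag)/2\imath$. An array is \emph{scalar} if its entries are multiples of the identity. The letter $\kappa$ denotes constants that do not depend on the delay.
\item $\Gamma(\mathfrak{k})$ is the boson Fock space over $\mathfrak{k}$, with vacuum $\Omega$, annihilation and creation operators $a(f)$ and $a^\dag(f)$, and second quantization $\Gamma(T)$. An $N$-photon vector is a symmetric function, whose squared norm is computed by integrating over ordered positions. A vector is \emph{finite} if its photon number is bounded.
\item We use the mean ergodic theorem in the following form. For a Hilbert space contraction $V$, the averages of $V^k$ converge strongly to the orthogonal projection $P$ onto $\ker(I-V)$. Moreover, $PV=P$, and the range of $I-V$ is dense in $\ker P$. The time averages of a strongly continuous contraction semigroup likewise converge to the projection onto its fixed vectors.
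\item We also use the Wintner--Wielandt theorem \cite{wie49}: a commutator of bounded operators that is a multiple of the identity is zero.
\end{enumerate}

\subsection{Quantum Stochastic Systems and Feedback Reduction}
\label{subsec:SLH}

Let $(S,L,H)$ have bounded entries on $\h$, with $S$ unitary and $H$ self-adjoint. Put $M=-L^\dag S$ and $K=-\imath H-\frac12L^\dag L$. The open-loop evolution is the unitary solution of
\begin{equation}\label{eq:QSDE}
dU=\Big\{\sum_{j,k}(S-I)_{jk}\,d\Lambda_{jk}+\sum_jL_j\,d\mathcal{A}_j^\dag+\sum_kM_k\,d\mathcal{A}_k+K\,dt\Big\}U,\qquad U(0)=I,
\end{equation}
where $\mathcal{A}_j$, $\mathcal{A}_j^\dag$ and $\Lambda_{jk}$ are the annihilation, creation and gauge processes. Several unconnected components are described by one such triple.

Divide the channels into $n\geq0$ external ones, labelled $\ee$, and $m$ internal ones, labelled $\ii$. Internal output $j$ is to be connected to internal input $j$. Write $Q=S_{\ii\ii}$. We always assume that the network is \emph{well-posed}, that is, $Z=(I-Q)^{-1}$ exists and is bounded. The \emph{reduced model} \cite{goujam09} is the QSDE on the external channels with coefficients
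\begin{equation}\label{eq:reduction}
\begin{pmatrix}K^\fb&M^\fb\\ L^\fb&S^\fb\end{pmatrix}
=\begin{pmatrix}K&M_\ee\\ L_\ee&S_{\ee\ee}\end{pmatrix}
+\begin{pmatrix}M_\ii\\ S_{\ee\ii}\end{pmatrix}Z\begin{pmatrix}L_\ii&S_{\ii\ee}\end{pmatrix}.
\end{equation}
It is again of the form (\ref{eq:QSDE}), with $H^\fb=H-\Imag(M_\ii ZL_\ii)$. We denote its solution on $\h\otimes\F_\ee$ by $U^\fb(t)$, where $\F_\ee$ is the external Fock space.

For $\alpha,\beta\in\mathbb{C}^n$, define
\begin{gather*}
\tilde L=L_\ii+S_{\ii\ee}\beta,\qquad \tilde M=M_\ii+\alpha^\dag S_{\ee\ii},\\
\tilde K=K+\alpha^\dag L_\ee+M_\ee\beta+\alpha^\dag S_{\ee\ee}\beta-\tfrac12(|\alpha|^2+|\beta|^2),
\end{gather*}
and
\begin{equation}\label{eq:Phi}
\Phi=\Phi(\beta)=Z\tilde L,\qquad G^{\alpha\beta}=\tilde K+\tilde M\Phi .
\end{equation}
Thus $\tilde L+Q\Phi=\Phi$. By (\ref{eq:reduction}), the partial matrix element of $U^\fb(t)$ between normalized coherent states with constant amplitudes $\alpha$ and $\beta$ on $[0,t]$ is the contraction $e^{tG^{\alpha\beta}}$.

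\subsection{Feedback Networks with Delays}
\label{subsec:Delays}

Fix lengths $\ell_1,\ldots,\ell_m>0$, and give line $j$ the delay $\tau\ell_j$. Set
\[
\eps=\sqrt{\tau},\qquad \delta=\min_j\ell_j,\qquad \mathfrak{k}=\bigoplus_{j=1}^mL^2(0,\ell_j),\qquad \F=\Gamma(\mathfrak{k}).
\]
A photon at position $x$ in line $j$ will reach input $j$ after a time $\tau x$. Let $\rho_r$ be the rotation $(\rho_rf)_j(x)=f_j(x+r \bmod \ell_j)$.

During an interval $[t,t+\tau r]$ with $r\leq\delta$, no emitted photon has time to return. The evolution over this interval therefore consists of two steps. First, apply the solution of (\ref{eq:QSDE}) on the interval, with the segments $(0,r)$ of the lines, unitarily rescaled by $\tau$, as internal input fields. Second, apply $\Gamma(\rho_r)$, which advances the lines and places the processed segments at their far ends. Composing such steps defines a unitary $U_\tau(t)$ on $\h\otimes\F\otimes\F_\ee$. The cocycle property of (\ref{eq:QSDE}) makes it independent of the subdivision of $[0,t]$.

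We say that \emph{the reduction rule holds} if, for every $t\geq0$, $U_\tau(t)$ converges strongly to $U^\fb(t)$ on $\h\otimes\Omega\otimes\F_\ee\cong\h\otimes\F_\ee$ as $\tau\to0$.

For fixed $\alpha,\beta$, let $V_\eps(r)$ be the partial matrix element of $U_\tau(\tau r)$ between the external coherent states described above. This is a contraction semigroup on $\h\otimes\F$. Rescaling time in (\ref{eq:QSDE}) gives
\begin{equation}\label{eq:V}
V_\eps(r)=\Gamma(\rho_r)W_\eps(r),\qquad 0\leq r\leq\delta,
\end{equation}
where $W_\eps$ solves (\ref{eq:QSDE}) on the internal channels, with $(Q,\eps\tilde L,\eps\tilde M,\eps^2\tilde K)$ in place of $(S,L,M,K)$.

As in \cite{bouvansil08}, it suffices to study these semigroups. Let $\mathcal{H}_1\subset\h\otimes\F$ be a closed subspace. Suppose that, for all $\alpha,\beta,t$, the operators $V_\eps(t/\tau)$ converge strongly on $\mathcal{H}_1$ to the corresponding semigroups of a unitary cocycle $\hat U$ on $\mathcal{H}_1\otimes\F_\ee$. Matrix elements between coherent states with piecewise constant amplitudes are products of such semigroups, so they converge as well. These coherent states are total, and hence $U_\tau(t)\to\hat U(t)$ weakly on $\mathcal{H}_1\otimes\F_\ee$. Since both operators preserve norms, the convergence is strong.

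\section{The Zero-Delay Limit}
\label{sec:Limit}

\subsection{Expansion and Averaging}

\begin{lemma}\label{lem:expansion}
For every $N$, on vectors with at most $N$ photons,
\[
V_\eps(r)=V_0(r)+\eps V_1(r)+\eps^2V_2(r)+O(\eps^3)
\]
in operator norm, with all bounds uniform in $0\leq r\leq\delta$. The operator $V_0(r)$ applies $Q$ to the photons in $(0,r)$, in their order of arrival, and then rotates the lines. $V_1(r)$ is obtained by inserting one emission $\tilde L$ or one absorption $\tilde M$ into this time-ordered product. $V_2(r)$ is obtained by inserting two of them, or one factor $\tilde K\,ds$.
\end{lemma}
\textbf{Proof:} The solution $W_\eps(r)$ is given by its time-ordered kernel series, see \cite{mey95}. The term with $p$ emissions and $q$ absorptions has a factor $\eps\tilde L$ at each emission time, $\eps\tilde M$ at each absorption time, and $Q$ at each other photon in $(0,r)$. Between consecutive events a time $s$ apart, it has a factor $e^{\eps^2\tilde Ks}$. The absorption times are integrated over.

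Since $\|Q\|\leq1$, for $\eps\le1$ this term is dominated pointwise by a constant times the scalar operator
\[
(\kappa\eps)^{p+q}\,a^\dag(1_{(0,r)})^p\,a(1_{(0,r)})^q/(p!\,q!)
\]
applied to the pointwise norm of the wave function. On vectors with at most $N$ photons it vanishes for $q>N$. Otherwise its norm is at most a constant times $(\kappa\eps)^{p+q}(\delta(N+p))^{(p+q)/2}/(p!\,q!)$. These bounds are summable. Expanding the exponentials and collecting powers of $\eps$ proves the claim. $\blacksquare$

\medskip
By density, $V_\eps(r)\to V_0(r)$ strongly, uniformly for $r\leq\delta$. The next lemma uses only this fact and the contraction semigroup property. It therefore also applies to $e^{\imath Er}V_\eps(r)$, for any real $E$.

\begin{lemma}\label{lem:averaging}
Let $P$ project onto the vectors fixed by all $V_0(r)$. Suppose that $P\psi=\psi$ and that, for some $\psi_1$ and all $r\leq\delta$,
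\begin{equation}\label{eq:corrector}
V_\eps(r)(\psi+\eps\psi_1)=\psi+\eps\psi_1+\eps^2g_r+o(\eps^2).
\end{equation}
\begin{enumerate}
\item[(a)] $Pg_\delta$ equals the projection of $g_\delta$ onto $\ker(I-V_0(\delta))$, and $Pg_\delta=kPg_{\delta/k}$ for all integers $k\geq1$.
\item[(b)] There are vectors $\psi_\eps\to\psi$ such that $\eps^{-2}(V_\eps(\delta)-I)\psi_\eps\to Pg_\delta$.
\item[(c)] Let $G$ generate a strongly continuous contraction semigroup on a closed subspace $\mathcal{H}_1$ of the range of $P$. If every $\psi$ in a core of $G$ satisfies (\ref{eq:corrector}) with $Pg_\delta=\delta G\psi$, then $V_\eps(t/\tau)\to e^{tG}$ strongly on $\mathcal{H}_1$, for every $t\geq0$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} Apply $V_\eps(r)V_\eps(\delta)=V_\eps(\delta)V_\eps(r)$ to $\psi+\eps\psi_1$. The terms of order $\eps^2$ give
\[
g_r+V_0(r)g_\delta=g_\delta+V_0(\delta)g_r .
\]
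The projection $P_\delta$ onto $\ker(I-V_0(\delta))$ commutes with $V_0(r)$. Applying it, we obtain $V_0(r)P_\delta g_\delta=P_\delta g_\delta$, and so $P_\delta g_\delta=Pg_\delta$. In the same way, $g_{r+s}=g_r+V_0(r)g_s$ for $r+s\leq\delta$. Hence $Pg_r$ is additive in $r$, which proves (a).

For any vector $\psi_2$,
\[
\eps^{-2}(V_\eps(\delta)-I)(\psi+\eps\psi_1+\eps^2\psi_2)\to g_\delta-(I-V_0(\delta))\psi_2 .
\]
By (a) and the mean ergodic theorem, there is a sequence of vectors $\psi_2$ along which the right side tends to $Pg_\delta$. Moving along this sequence slowly enough as $\eps\to0$ proves (b).

The discrete Trotter--Kato theorem \cite[Theorem 1.6.5]{ethkur86} states that, if (b) holds with limit $\delta G\psi$ for every $\psi$ in a core, then $V_\eps(\delta)^{\lfloor t/(\delta\tau)\rfloor}\to e^{tG}$ strongly on $\mathcal{H}_1$. The remaining factor $V_\eps(r)$, with $r<\delta$, tends to the identity on the range of $P$. This proves (c). $\blacksquare$

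\subsection{Networks with Scalar Scattering}

Let $S$ be scalar, as it is for systems connected through beam splitters and phase shifters. Then $V_0(r)=I\otimes\Gamma(T(r))$, where, for $r\le\delta$, $T(r)$ multiplies the segment $(0,r)$ by $Q$ and applies $\rho_r$. A \emph{trapped mode} of frequency $\omega\in\mathbb{R}$ is a non-zero $e\in\mathfrak{k}$ with $T(r)e=e^{-\imath\omega r}e$ for all $r$. Equivalently,
\begin{equation}\label{eq:mode}
e_j(x)=c_je^{-\imath\omega x},\qquad d:=Qc,\qquad d_j=e^{-\imath\omega\ell_j}c_j .
\end{equation}
Each frequency has multiplicity at most $m$, and $\omega\neq0$ by well-posedness. Since $T$ is a contraction semigroup, these eigenspaces are mutually orthogonal and reduce $T$.

Choose an orthonormal basis $e_\mu$ of their closed span, consisting of trapped modes, with data $(\omega_\mu,c_\mu,d_\mu)$. Let $\F_\tr\subset\F$ be the Fock space of these modes, and put
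\[
a_\mu=a(e_\mu),\qquad H_0=\sum_\mu\omega_\mu a_\mu^\dag a_\mu,\qquad J_\mu=d_\mu^\dag L_\ii .
\]
Thus $J_\mu$ is the system operator that couples to mode $\mu$. Finally, define
\begin{equation}\label{eq:Htr}
H^\tr=\sum_{\omega_\mu=\omega_\nu}\frac{[J_\mu,J_\nu^\dag]}{\omega_\nu}\,a_\mu^\dag a_\nu
+\sum_{-\omega_\mu=\omega_\nu>0}\frac{[J_\mu,J_\nu]\,a_\mu^\dag a_\nu^\dag+[J_\mu,J_\nu]^\dag\,a_\mu a_\nu}{\omega_\nu}.
\end{equation}

\begin{theorem}\label{thm:limit}
Consider a well-posed network with bounded $L$ and $H$, scalar $S$, and arbitrary lengths. The operator $H^\tr$ is essentially self-adjoint on the finite vectors of $\h\otimes\F_\tr$. Let $\hat U(t)$ be the unitary evolution with system space $\h\otimes\F_\tr$ and parameters
\[
(S^\fb,\ L^\fb,\ H^\fb+H^\tr).
\]
Then, for every $t\geq0$ and $\Psi\in\h\otimes\F_\tr\otimes\F_\ee$,
\begin{equation}\label{eq:limit}
\lim_{\tau\to0}\big\|U_\tau(t)\Psi-e^{-\imath tH_0/\tau}\hat U(t)\Psi\big\|=0 .
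\end{equation}
In particular, $U_\tau(t)\Psi\to\hat U(t)\Psi$ if the lines are initially empty.
\end{theorem}
\textbf{Proof:} We proceed in four steps.

\emph{Step 1: The limit model.} By (\ref{eq:mode}), $|d_\mu|=|c_\mu|$. Since $S$ is unitary, it follows that $S_{\ee\ii}c_\mu=0$, $S_{\ii\ee}^\dag d_\mu=0$ and $Q^\dag d_\mu=c_\mu$. Consequently, for all $\alpha,\beta$,
\begin{equation}\label{eq:J}
d_\mu^\dag\tilde L=J_\mu,\qquad \tilde Mc_\mu=-J_\mu^\dag .
\end{equation}
Let $1_j$ be the indicator function of line $j$. Integrating (\ref{eq:mode}) gives $\langle 1_j,e_\mu\rangle=(c_\mu-d_\mu)_j/(\imath\omega_\mu)$, so
\begin{equation}\label{eq:overlap}
\langle1_j,e_\mu\rangle=\frac{\big((I-Q)c_\mu\big)_j}{\imath\omega_\mu},\qquad
\langle e_\mu,1_j\rangle=\frac{\big(d_\mu^\dag(I-Q)\big)_j}{\imath\omega_\mu}.
\end{equation}
The normalization of $e_\mu$ implies $1/\max_j\ell_j\leq|d_\mu|^2\leq1/\delta$. Bessel's inequality and the invertibility of $I-Q$ now give
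\[
\sum_\mu\omega_\mu^{-2}<\infty,\qquad \sup_\mu\|J_\mu\|<\infty .
\]

The first sum in (\ref{eq:Htr}) comes from a bounded one-photon operator, because its blocks have size at most $m$ and uniformly bounded entries. The coefficients in the second sum have square-summable norms. Hence the symmetric operator $H^\tr$ has norm at most $\kappa(N+1)$ on $N$-photon vectors, and changes $N$ by at most two. Finite vectors are therefore analytic for it, and Nelson's analytic vector theorem gives essential self-adjointness.

The evolution $\hat U$ is constructed in the interaction picture of $H^\tr$, where all coefficients are bounded. Its associated semigroups have the generators
\[
G=G^{\alpha\beta}-\imath H^\tr .
\]
The space $\h\otimes\F_\tr$ is the orthogonal sum of the eigenspaces $\mathcal{H}_E=\h\otimes\ker(H_0-E)$, and these reduce $H^\tr$. It suffices to prove (\ref{eq:limit}) on each $\mathcal{H}_E\otimes\F_\ee$. A core for $G$ on $\mathcal{H}_E$ is the span $\mathcal{D}_E$ of the vectors $u\otimes a_{\mu_1}^\dag\cdots a_{\mu_N}^\dag\Omega$ of total frequency $E$.

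\emph{Step 2: The fixed space.} We claim that $\mathcal{H}_E$ is the whole fixed space of $e^{\imath Er}V_0(r)$. Let $f\in\mathfrak{k}$ be orthogonal to all trapped modes, and let $f'\in\mathfrak{k}$. By unitary dilation, $\langle f',T(r)f\rangle$ is the Fourier transform of a finite measure. By the mean ergodic theorem, this measure has no atoms. Wiener's lemma then shows that the time average of $|\langle f',T(r)f\rangle|$ is zero.

It follows that the time average of $e^{\imath Er}V_0(r)$ annihilates every symmetrized product vector that has such an $f$ as a factor. These vectors span a dense subspace of the orthogonal complement of $\h\otimes\F_\tr$. On $\h\otimes\F_\tr$ we have $V_0(r)=e^{-\imath rH_0}$, and the claim follows.

\emph{Step 3: Removal of the first order.} Write $1_j^{\rm in}$ and $1_j^{\rm out}$ for the indicators of $(0,r)$ and $(\ell_j-r,\ell_j)$ in line $j$. Since $Q$ is scalar,
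\begin{equation}\label{eq:V1}
V_1(r)=\sum_j\tilde L_j\,a^\dag(1_j^{\rm out})V_0(r)+V_0(r)\sum_j\tilde M_j\,a(1_j^{\rm in}).
\end{equation}
On finite vectors, define
\[
\Xi=\sum_j\Phi_j\,a^\dag(1_j)-\sum_j(\tilde MZ)_j\,a(1_j).
\]
We have
\begin{align*}
[a^\dag(f),V_0(r)]&=a^\dag\big((I-T(r))f\big)V_0(r), &(I-T(r))1_k&=\sum_j(I-Q)_{jk}1_j^{\rm out},\\
[a(f),V_0(r)]&=-V_0(r)\,a\big((I-T(r)^\dag)f\big), &(I-T(r)^\dag)1_k&=\sum_j(I-Q^\dag)_{jk}1_j^{\rm in}.
\end{align*}
As $a(f)$ is antilinear in $f$, these identities give $V_1(r)=[\Xi,V_0(r)]$. Hence every $\psi\in\mathcal{D}_E$ satisfies (\ref{eq:corrector}) for the semigroup $e^{\imath Er}V_\eps(r)$, with
\[
\psi_1=\Xi\psi,\qquad g_r=e^{\imath Er}\big(V_2(r)+V_1(r)\Xi\big)\psi .
\]

\emph{Step 4: The second order.} Let $\chi,\psi\in\mathcal{D}_E$. By Lemma \ref{lem:averaging}(a), $\delta^{-1}\langle\chi,g_\delta\rangle$ is the limit of $r^{-1}\langle\chi,g_r\rangle$ along $r=\delta/k$.

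The vectors $\chi$, $\psi$ and $\Xi\psi$ are finite sums of products of functions continuous on each closed line. Thus the terms of $V_2(r)$ with two insertions contribute $O(r^2)$ to $\langle\chi,g_r\rangle$, and its remaining term is $r\tilde KV_0(r)$. Also, as $r\to0$,
\[
r^{-1}a(1_j^{\rm out})\chi\to\sum_\mu d_{\mu,j}a_\mu\chi,\qquad
r^{-1}a(1_j^{\rm in})\,\Xi\psi\to\Phi_j\psi+\Xi\sum_\mu c_{\mu,j}a_\mu\psi .
\]
Using (\ref{eq:V1}) and (\ref{eq:J}), we obtain
\begin{equation}\label{eq:second}
\delta^{-1}\langle\chi,g_\delta\rangle=\langle\chi,(\tilde K+\tilde M\Phi)\psi\rangle+\sum_\mu\big\langle\chi,(J_\mu a_\mu^\dag\,\Xi-J_\mu^\dag\,\Xi\,a_\mu)\psi\big\rangle .
\end{equation}
Only the compression of $\Xi$ to $\h\otimes\F_\tr$ enters here. By (\ref{eq:J}) and (\ref{eq:overlap}), this compression is
\[
-\imath\sum_\nu\omega_\nu^{-1}(J_\nu a_\nu^\dag+J_\nu^\dag a_\nu).
\]
The sum in (\ref{eq:second}) is therefore the matrix element of
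\[
-\imath\sum_{\mu,\nu}\frac{1}{\omega_\nu}\Big(J_\mu J_\nu\,a_\mu^\dag a_\nu^\dag+J_\mu J_\nu^\dag\,a_\mu^\dag a_\nu-J_\mu^\dag J_\nu\,a_\nu^\dag a_\mu-J_\mu^\dag J_\nu^\dag\,a_\nu a_\mu\Big),
\]
to which only finitely many terms contribute.

Since $\chi$ and $\psi$ have the same total frequency, the two middle terms require $\omega_\mu=\omega_\nu$, and the two outer terms require $\omega_\mu=-\omega_\nu$. Combining the indices $(\mu,\nu)$ with $(\nu,\mu)$ gives exactly $-\imath H^\tr$. By Step 2, $Pg_\delta=\delta G\psi$. Lemma \ref{lem:averaging}(c) and the last paragraph of Subsection \ref{subsec:Delays} give $e^{\imath Et/\tau}U_\tau(t)\to\hat U(t)$ on $\mathcal{H}_E\otimes\F_\ee$. This is (\ref{eq:limit}), and empty lines have $E=0$. $\blacksquare$

\medskip
Theorem \ref{thm:limit} yields the exact range of validity of the reduction rule.

\begin{theorem}\label{thm:iff}
Under the hypotheses of Theorem \ref{thm:limit}, the following are equivalent:
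\begin{enumerate}
\item[(a)] The reduction rule holds.
\item[(b)] With all fields initially in the vacuum, the density matrix of the system converges to that of the reduced model, for every pure initial state and every $t\geq0$.
\item[(c)] $[J_\mu,J_\nu]=0$ whenever $\omega_\mu+\omega_\nu=0$.
\end{enumerate}
More precisely, let $\varrho(t)$ be the zero-delay limit of the density matrix in (b) for a unit initial vector $u$, and let $\varrho^\fb(t)$ be the prediction of the reduced model. Then $\varrho(t)-\varrho^\fb(t)=O(t^2)$ as $t\to0$, and
\begin{equation}\label{eq:t2}
\big\langle u,(\varrho^\fb(t)-\varrho(t))u\big\rangle=t^2\sum_{-\omega_\mu=\omega_\nu>0}\frac{\big\|(I-|u\rangle\langle u|)[J_\mu,J_\nu]u\big\|^2}{\omega_\nu^2}+O(t^3).
\end{equation}
\end{theorem}
\textbf{Proof:} If (c) holds, then $H^\tr$ annihilates $\h\otimes\Omega$, so $\hat U$ restricts to $U^\fb$. Thus (c) implies (a), and (a) clearly implies (b).

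Let $\mathcal{L}$ be the Lindblad generator of the reduced model, acting on the factor $\h$, and let $\mathcal{K}=-\imath[H^\tr,\cdot\,]$. By Theorem \ref{thm:limit}, $\varrho(t)$ is the partial trace over $\F_\tr$ of $e^{t(\mathcal{L}+\mathcal{K})}\sigma$, where $\sigma$ is the projection onto $u\otimes\Omega$.

Apply Duhamel's formula three times, expanding around $e^{t\mathcal{L}}$. This is legitimate because $e^{t\mathcal{L}}$ preserves a bound on the photon number, while $\mathcal{K}$ is bounded in trace norm under any such bound and raises it by at most two. The remainder is $O(t^3)$. The term of order zero gives $\varrho^\fb(t)$. The term of order one has zero partial trace, because $\langle\Omega|H^\tr|\Omega\rangle=0$. The term of order two is $\frac12t^2\mathcal{K}^2\sigma+O(t^3)$, and
\[
\tfrac12\mathrm{Tr}\big\{(|u\rangle\langle u|\otimes I)\,\mathcal{K}^2\sigma\big\}=-\big\|(I-|u\rangle\langle u|)H^\tr(u\otimes\Omega)\big\|^2 .
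\]
The vectors $a_\mu^\dag a_\nu^\dag\Omega$ with $-\omega_\mu=\omega_\nu>0$ are orthonormal, so (\ref{eq:t2}) follows.

If (b) holds, then (\ref{eq:t2}) shows that every $u$ is an eigenvector of each commutator in (c). Each is then a multiple of the identity, and vanishes by the Wintner--Wielandt theorem. $\blacksquare$

\subsection{Networks with Operator-Valued Scattering}

Now let the entries of $S$ be operators. Photons then interact through the system, and their order of arrival matters. A superscript $(k)$ indicates that an array acts on $\h$ and on the line label of the $k$-th photon to arrive. For example, the $(j,k)$ components of $\Phi^{(1)}\Phi^{(2)}$ and $\Phi^{(2)}\Phi^{(1)}$ are $\Phi_j\Phi_k$ and $\Phi_k\Phi_j$, respectively.

Let $\Pi$ be the orthogonal projection of $\h\otimes\mathbb{C}^m\otimes\mathbb{C}^m$ onto $\ker(I-Q^{(2)}Q^{(1)})$. With $\Phi=\Phi(\beta)$ as in (\ref{eq:Phi}), put
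\begin{equation}\label{eq:Delta}
\Delta(\beta)=\Pi\,(I-Q^{(2)})\big(\Phi^{(2)}\Phi^{(1)}-\Phi^{(1)}\Phi^{(2)}\big).
\end{equation}
When all lengths equal $1$, we regard $\Delta(\beta)u$ as a two-photon vector that is constant on the triangle $0<x<y<1$.

\begin{theorem}\label{thm:general}
Consider a well-posed network with bounded $(S,L,H)$.
\begin{enumerate}
\item[(a)] For arbitrary lengths, the reduction rule holds if $\|Q\|<1$. It also holds if the entries of $\Phi(\beta)$ commute for each $\beta$, and in particular if $m=1$.
\item[(b)] Let all lengths equal $1$. The rule holds if $\Delta(\beta)=0$ for all $\beta$. If $I-Q^{(2)}Q^{(1)}$ has a bounded inverse, then for fixed $\alpha,\beta$ and $\tau\leq1$,
\begin{equation}\label{eq:rate}
\big\|V_\eps(t/\tau)(u\otimes\Omega)-e^{tG^{\alpha\beta}}u\otimes\Omega\big\|\leq\kappa(1+t)\sqrt{\tau}\,\|u\| .
\end{equation}
\item[(c)] Let all lengths equal $1$, and let $I-Q^{(3)}Q^{(2)}Q^{(1)}$ have a bounded inverse. Then the rule holds if and only if $\Delta(\beta)=0$ for all $\beta$. Moreover, for fixed $u,\alpha,\beta$,
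\begin{equation}\label{eq:pairs}
\limsup_{\tau\to0}\big\|V_\eps(t/\tau)(u\otimes\Omega)-(u+tG^{\alpha\beta}u)\otimes\Omega-t\Delta(\beta)u\big\|\leq\kappa t^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\textbf{Proof:} Take $\psi=u\otimes\Omega$, and let $\psi_1$ be the one-photon vector equal to $\Phi_ju$ everywhere on line $j$. Since $\tilde L+Q\Phi=\Phi$, we have $V_1(r)\psi+V_0(r)\psi_1=\psi_1$. By Lemma \ref{lem:expansion}, (\ref{eq:corrector}) holds with
\[
g_r=rG^{\alpha\beta}u\otimes\Omega+\Gamma(\rho_r)\eta_r .
\]
Here $\eta_r$ is the two-photon vector whose value at positions $x<y$ is
\begin{equation}\label{eq:eta}
\eta_r(x,y)=\begin{cases}
0,&r<x,\\
\tilde L^{(1)}\Phi^{(2)}u,&x<r<y,\\
\big(\tilde L^{(2)}\Phi^{(1)}+Q^{(2)}\tilde L^{(1)}\Phi^{(2)}\big)u,&y<r.
\end{cases}
\end{equation}
The last line is the sum of three processes: two emissions, $\tilde L^{(2)}\tilde L^{(1)}$; scattering followed by emission, $\tilde L^{(2)}Q^{(1)}\Phi^{(1)}$; and emission followed by scattering, $Q^{(2)}\tilde L^{(1)}\Phi^{(2)}$. By Lemma \ref{lem:averaging}(c), with $\mathcal{H}_1=\h\otimes\Omega$, the rule holds whenever
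\begin{equation}\label{eq:sufficient}
P\,\Gamma(\rho_\delta)\eta_\delta=0\qquad\text{for all }u\text{ and }\beta .
\end{equation}

Suppose that $\|Q\|<1$, and let $z$ be a fixed two-photon vector. Preservation of its norm under $V_0(\delta)$ forces $z$ to vanish whenever a photon is in $(0,\delta)$. Then $z=\Gamma(\rho_\delta)z$, and repeated rotation gives $z=0$. Hence (\ref{eq:sufficient}) holds.

Suppose instead that the entries of $\Phi$ commute. Then the constant function $w=\Phi^{(1)}\Phi^{(2)}u=\Phi^{(2)}\Phi^{(1)}u$ is a symmetric two-photon vector, invariant under rotation. For $x<r<y$, we have $\eta_r+Q^{(1)}w=w$. For $y<r$, we have
\[
\eta_r+Q^{(2)}Q^{(1)}w=\tilde L^{(2)}\Phi^{(1)}u+Q^{(2)}w=w .
\]
Thus $\Gamma(\rho_r)\eta_r=(I-V_0(r))w$, and (\ref{eq:sufficient}) holds again. This proves (a).

When all lengths equal $1$, we have $\rho_1=I$, and $V_0(1)$ acts on $N$-photon vectors pointwise by $Q^{(N)}\cdots Q^{(1)}$. Substitute $\tilde L=(I-Q)\Phi$ in (\ref{eq:eta}), and use $\Pi Q^{(2)}Q^{(1)}=\Pi$. This gives $\Pi\eta_1=\Delta(\beta)u$. By Lemma \ref{lem:averaging}(a),
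\[
z:=Pg_1=G^{\alpha\beta}u\otimes\Omega+\Delta(\beta)u,
\]
which proves the first claim in (b).

If $I-Q^{(2)}Q^{(1)}$ is invertible, define
\[
\mathcal{C}_\eps u=\psi+\eps\psi_1+\eps^2(I-Q^{(2)}Q^{(1)})^{-1}\eta_1 .
\]
Lemma \ref{lem:expansion} gives $V_\eps(1)\mathcal{C}_\eps=\mathcal{C}_\eps e^{\tau G^{\alpha\beta}}+O(\eps^3)$ in operator norm. Telescoping over $\lfloor t/\tau\rfloor$ steps costs $O(t\eps)$. Removing the corrections in $\mathcal{C}_\eps$, and the last fractional step, cost $O(\eps)$. This proves (\ref{eq:rate}).

For (c), the vector $V_1(1)z$ has only one-photon and three-photon components. On both sectors $I-V_0(1)$ is invertible, so we may put $z_1=(I-V_0(1))^{-1}V_1(1)z$. Then $\|(V_\eps(1)-I)(z+\eps z_1)\|\leq\kappa\eps^2$, and hence
\[
\|V_\eps(k)z-z\|\leq\kappa k\eps^2+2\eps\|z_1\|,\qquad k=0,1,2,\ldots
\]
With $\psi_\eps$ from Lemma \ref{lem:averaging}(b) and $N=\lfloor t/\tau\rfloor$, we have
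\[
V_\eps(N)\psi_\eps-\psi_\eps=\eps^2\sum_{k<N}V_\eps(k)\big(z+o(1)\big).
\]
The right side differs from $tz$ by at most $\kappa t^2+o(1)$. The last fractional step does not affect the estimate, since $\psi+tz$ is fixed by every $V_0(r)$. This proves (\ref{eq:pairs}). If $\Delta(\beta)u\neq0$, a two-photon component therefore survives in the limit for all small $t>0$, and the rule fails. $\blacksquare$

\medskip
We do not know whether the three-photon hypothesis in (c) can be removed.

\section{Hamiltonian Interactions via Delayed Feedback}
\label{sec:Ring}

We return to the ring of \cite{gripet16,gougripet17}. Systems $A$ and $B$ act on the two factors of $\h=\h_A\otimes\h_B$. They have $m_0$ channels each, and bounded parameters $(\Sigma,L_A,H_A)$ and $(I,L_B,H_B)$. The outputs of $A$ reach $B$ through lines of length $\ell_A$, and those of $B$ return to $A$ through lines of length $\ell_B$. There are no external channels, and
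\[
Q=\begin{pmatrix}0&\Sigma\\ I&0\end{pmatrix},\qquad L=\begin{pmatrix}L_A\\ L_B\end{pmatrix}.
\]
We take $\Sigma$ scalar and unitary. After a change of channel basis, $\Sigma=\diag(\lambda_1,\ldots,\lambda_{m_0})$. Well-posedness means that all $\lambda_k\neq1$.

\begin{theorem}\label{thm:ring}
Let the lines of such a well-posed ring be initially empty.
\begin{enumerate}
\item[(a)] The zero-delay evolution of the joint density matrix of $A$ and $B$ is generated by a bounded Hamiltonian if and only if
\begin{equation}\label{eq:ringcondition}
[L_{A,j},L_{A,k}]=0\quad\text{and}\quad[L_{B,j},L_{B,k}]=0\qquad\text{whenever }\lambda_j\lambda_k=1 .
\end{equation}
In that case the reduction rule holds.
\item[(b)] Let $H_*=\bar H_A+\bar H_B+\sum_{k=1}^RX_k\otimes Y_k$, where all operators are bounded and self-adjoint. Let $m_0=\lceil R/2\rceil$ and $\Sigma=e^{\imath\theta}I$, with $\theta\notin\pi\mathbb{Z}$. There are $L_A,L_B,H_A,H_B$ such that, for all lengths,
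\[
U_\tau(t)(u\otimes\Omega)\to e^{-\imath tH_*}u\otimes\Omega .
\]
If $\ell_A=\ell_B=1$ and $\tau\leq1$, the error is at most $\kappa(1+t)\sqrt{\tau}\,\|u\|$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Put $\ell=\ell_A+\ell_B$. By (\ref{eq:mode}), the trapped modes of channel $k$ have frequencies with $e^{-\imath\omega\ell}=\lambda_k$. With a suitable choice of phases, their coupling operators are
\[
J_{k,\omega}=\ell^{-1/2}\big(L_{A,k}+e^{-\imath\omega\ell_A}L_{B,k}\big).
\]
Channels $j$ and $k$ have modes of opposite frequencies exactly when $\lambda_j\lambda_k=1$. For these modes,
\[
\ell\,[J_{j,-\omega},J_{k,\omega}]=[L_{A,j},L_{A,k}]+[L_{B,j},L_{B,k}].
\]
The two commutators on the right act on different factors. Their sum vanishes only if both are scalar, and then both are zero. Thus (\ref{eq:ringcondition}) is condition (c) of Theorem \ref{thm:iff}.

If the limit is generated by some bounded Hamiltonian, then $\varrho(t)-\varrho^\fb(t)=O(t^2)$ shows that this Hamiltonian generates the same evolution as $H^\fb$. Part (a) now follows from Theorem \ref{thm:iff}.

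For (b), write $\lambda=e^{\imath\theta}$. Since $\lambda^2\neq1$, condition (\ref{eq:ringcondition}) is empty. We have $Q^2=\lambda I$ and $Z=(I+Q)/(1-\lambda)$. As in \cite{gougripet17}, the reduced Hamiltonian is
\[
H^\fb=H_A+H_B+\tfrac12\cot(\theta/2)\,(L_A^\dag L_A+L_B^\dag L_B)+2\,\Imag\frac{L_B^\dag L_A}{1-\lambda}.
\]
Add a zero term to the interaction if $R$ is odd, and choose
\[
L_{A,k}=X_{2k-1}+\imath X_{2k},\qquad L_{B,k}^\dag=\tfrac{\imath}{2}(1-\lambda)(Y_{2k-1}-\imath Y_{2k}).
\]
The last term of $H^\fb$ becomes $\sum_kX_k\otimes Y_k$. Taking $H_A=\bar H_A-\frac12\cot(\theta/2)L_A^\dag L_A$, and likewise for $B$, gives $H^\fb=H_*$. Finally, $Q\otimes Q$ has eigenvalues $\pm\lambda\neq1$, so (\ref{eq:rate}) gives the error bound. $\blacksquare$

\medskip
Condition (\ref{eq:ringcondition}) is a real constraint on design. The choice $\Sigma=-I$ is attractive, because it requires no change of the local Hamiltonians. According to the reduction rule, it realizes the Heisenberg interaction $\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y+\sigma_z\otimes\sigma_z$ of two qubits with two channels. In fact, it cannot do so with any number of channels. Indeed, (\ref{eq:ringcondition}) would force all $L_{A,k}$ to commute, and commuting $2\times2$ matrices lie in the span of $I$ and one other matrix. Up to local terms, $H^\fb$ would then be a sum of at most two products of observables, whereas the Heisenberg interaction needs three.

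The coupling operators in \cite{gripet16} are unbounded, and the gain $\Sigma$ there is real symplectic, so the preceding theorems do not apply to them. The following elementary result shows that a linear system does not reveal the effect, even at a two-photon resonance.

\begin{proposition}\label{prop:linear}
Consider a linear quantum stochastic system
\[
dx=\mathsf{A}x\,dt+\mathsf{B}\,d\mathcal{U},\qquad d\mathcal{Y}=\mathsf{C}x\,dt+\mathsf{D}\,d\mathcal{U},
\]
all of whose outputs return to its inputs with delay $\tau$. Suppose that $\sup_k\|\mathsf{D}^k\|<\infty$ and $I-\mathsf{D}$ is invertible. If $x(0)$ has finite second moments and the lines are initially empty, then, for fixed $t$, the second moments of $x(t)-e^{t(\mathsf{A}+\mathsf{B}(I-\mathsf{D})^{-1}\mathsf{C})}x(0)$ are $O(\tau)$.
\end{proposition}
\textbf{Proof:} The vector $x(t)$ is linear in $x(0)$ and in the initial line field. Its coefficients can be computed by treating these as classical data $(x,f)$, with $f\in L^2(0,1)$ the rescaled field. Up to $O(\eps^3)$ in operator norm, one round trip acts by
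\[
x\mapsto x+\eps\mathsf{B}\int_0^1f+\eps^2\mathsf{A}x,\qquad f(s)\mapsto\mathsf{D}f(s)+\eps\mathsf{C}x+\eps^2\mathsf{C}\mathsf{B}\int_0^sf .
\]
Write the exact map as $T_\eps=T_0+\eps T_1+\eps^2T_2+O(\eps^3)$. The operator
\[
\Theta(x,f)=\Big(-\mathsf{B}(I-\mathsf{D})^{-1}\int_0^1f,\ \ (I-\mathsf{D})^{-1}\mathsf{C}x\Big)
\]
satisfies $T_1=[\Theta,T_0]$. Hence
\[
(I+\eps\Theta)^{-1}T_\eps(I+\eps\Theta)=T_0+\eps^2(T_2+T_1\Theta)+O(\eps^3).
\]
The displayed terms on the right are block diagonal, with first block $I+\tau(\mathsf{A}+\mathsf{B}(I-\mathsf{D})^{-1}\mathsf{C})$. Since $T_0$ has bounded powers, so does any $O(\tau)$ perturbation of it, up to the exponent $t/\tau$. Telescoping shows that the difference in the statement is a linear function of $(x,f)$ of norm $O(\eps)$. The vacuum second moments of a field are bounded by a constant times the squared $L^2$ norm of its test function, which gives the claim. $\blacksquare$

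\medskip
For the ring of \cite{gripet16} without external ports, $\mathsf{D}^2=\diag(\Sigma,\Sigma)$. That construction is therefore justified for equal delays whenever $\Sigma$ has bounded powers.

\section{Illustrative Examples}
\label{sec:Examples}

In both examples the system is one qubit, with $\sigma_z=|0\rangle\langle0|-|1\rangle\langle1|$, and there are two internal lines of length $1$.

\subsection{An Isolated Loop}

Take no external channels, and
\[
Q=-I_2,\qquad L=\sqrt{\gamma}\,(\sigma_x,\sigma_y)^\top,\qquad H=0 .
\]
Then $H^\fb=0$, so the reduction rule predicts that the qubit does not evolve.

The trapped modes are labelled by a line $j\in\{1,2\}$ and a frequency $\omega\in\pi(2\mathbb{Z}+1)$, and we may take $J_{j,\omega}=L_j$. For $\omega>0$, put $z_{j,\omega}=a_{j,\omega}-a_{j,-\omega}^\dag$. Since $[L_1,L_2]=2\imath\gamma\sigma_z$, formula (\ref{eq:Htr}) becomes
\[
H^\tr=-4\gamma\,\sigma_z\otimes\sum_{\omega>0}\frac{\Imag(z_{1,\omega}^\dag z_{2,\omega})}{\omega}.
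\]
The $z_{j,\omega}$ are commuting normal operators. In the vacuum they are independent complex Gaussian variables with $\mathbb{E}|z_{j,\omega}|^2=1$. For two such variables,
\[
\mathbb{E}\,e^{\imath s\,\Imag(\bar z_1z_2)}=\mathbb{E}\,e^{-s^2|z_1|^2/4}=(1+s^2/4)^{-1}.
\]
By Theorem \ref{thm:limit}, the populations of the qubit are constant in the zero-delay limit, and its coherence is
\[
\varrho_{01}(t)=\varrho_{01}(0)\prod_{k=0}^\infty\Big(1+\frac{16\gamma^2t^2}{(2k+1)^2\pi^2}\Big)^{-1}=\frac{\varrho_{01}(0)}{\cosh(2\gamma t)} .
\]
The qubit thus dephases completely, on the time scale $1/\gamma$.

This is L\'evy's formula for the area swept by planar Brownian motion \cite{lev51}, and the reason is geometric. The two field quadratures that drive the qubit trace a Brownian path, which is repeated with alternating sign. Its displacement cancels after two round trips, but its area accumulates.

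\subsection{A Loop that Traps No Single Photon}

Let $F=|1\rangle\langle0|$ and $Q=\diag(F,F^\dag)$. Since $Q$ is a partial isometry,
\[
S=\begin{pmatrix}S_{\ee\ee}&S_{\ee\ii}\\ S_{\ii\ee}&S_{\ii\ii}\end{pmatrix}=\begin{pmatrix}Q^\dag&I-Q^\dag Q\\ I-QQ^\dag&Q\end{pmatrix}
\]
is unitary. Here $Q^2=0$, so a lone photon is scattered out of the loop within two round trips. Put
\[
\Phi(0)=\sqrt{\gamma}\,(\sigma_x,\sigma_y)^\top,\qquad L_\ii=(I-Q)\Phi(0),\qquad L_\ee=-S_{\ee\ii}\Phi(0),
\]
and choose $H$ so that $H^\fb=0$. Then $L^\fb=0$ as well. For vacuum input, the rule again predicts that the qubit does not evolve.

On photons with line labels $(1,2)$, the operator $Q^{(2)}Q^{(1)}$ equals $|0\rangle\langle0|$. On labels $(2,1)$ it equals $|1\rangle\langle1|$, and on equal labels it is zero. Thus a pair can be trapped, because each photon resets the qubit for the other. On any three labels, $Q^{(3)}Q^{(2)}Q^{(1)}$ equals $F$, $F^\dag$ or $0$. Its square is zero, so Theorem \ref{thm:general}(c) applies. From (\ref{eq:Delta}),
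\[
\Delta(0)|0\rangle=-2\imath\gamma\,\big(|0\rangle\otimes|1,2\rangle+|1\rangle\otimes|2,1\rangle\big).
\]
Let $p_\tau(t)$ be the probability of finding the qubit in $|1\rangle$, starting from $|0\rangle$ with all fields in the vacuum. It is at least the probability of this event together with a vacuum output. Since the triangle $0<x<y<1$ has area $1/2$, estimate (\ref{eq:pairs}) with $\alpha=\beta=0$ gives
\[
\liminf_{\tau\to0}p_\tau(t)\geq2\gamma^2t^2-O(t^3).
\]
For operator-valued scattering, the rapid escape of single photons is therefore not enough to justify the reduction rule.

\end{document}
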